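\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\e}{\mathbb{E}}
\newcommand{\pn}{\mathbb{P}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\T}{\top}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Joint-nonresponse-based identification and inference for tilting models of non-ignorable missing data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the chance that a variable is missing depends on its own value, identification is usually obtained from an instrument or from nonlinearity of the respondents' outcome model. Both devices fail for some outcome distributions. We show that when several items are subject to missingness, the frequency with which they are missing together can replace them. Suppose that the missing indicators are conditionally independent and that, on a known link scale, each missing probability is linear in its own item plus an unknown strictly increasing function of the other items. Then three items identify the full-data law for every distribution in which no item is a function of the remaining variables; two items do not. For the logistic link, any pattern of monotone cross effects and any model for constant pairwise odds ratios of the indicators, we give a necessary and sufficient condition for such identification. If the logits are linear with unknown signs and the indicators share an unknown odds ratio, four items identify almost every mechanism, for each nondegenerate complete-case law with all exponential moments; three items do not. For bounded logistic models that meet our condition, with signed cross effects bounded away from zero, we construct a bandwidth-free estimator of the tilting parameters and the mean. It is root-$n$ consistent uniformly over all distributions with a well-conditioned covariance matrix when the logits are linear, and uniformly under smoothness conditions when the cross effects are unspecified. In the linear case a one-step update is semiparametrically efficient.
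\end{abstract}

\section{Introduction}

People who decline to report their income, weight or drug use often do so because of the value they would have reported. Such missingness is called non-ignorable, or self-censoring. Its strength cannot be learned from the observed data without further assumptions, and even fully parametric models may be unidentifiable (Miao, Ding and Geng, 2016). The basic question is which assumptions make it learnable.

For a single response $Y$, with covariates $X$ and with $D=0$ indicating that $Y$ is missing, a standard model takes the log odds of $D=0$ to be $g(x)+\gamma y$. Kim and Yu (2011) left $g$ unspecified and estimated the tilting parameter $\gamma$ from a validation sample. Most later work uses an instrument, or shadow variable, which predicts $Y$ but is excluded from $g$; see Wang, Shao and Kim (2014), Shao and Wang (2016), Beppu and Morikawa (2023) and Lee, Morikawa and Kim (2026). Liu, Li and Qin (2019) showed that no instrument is needed when $g$ is linear and the respondents' cumulant generating function $\log\e(e^{\gamma Y}\mid x,D=1)$ is suitably nonlinear in $x$. Their tool is a density ratio model (DRM) linking the covariate distributions of respondents and nonrespondents; see also Morikawa and Kim (2021). In both approaches, identification depends on the unknown outcome distribution. An instrument may be weak (B\"ucker, 2026), and the nonlinearity argument fails in the homoscedastic normal linear model, as Liu, Li and Qin observed.

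In most studies several items have missing values. It is then natural to regress each missing indicator on all the items, as in Ibrahim, Lipsitz and Chen (1999) and Ipsen, Mattei and Frellsen (2021). The main identification results for multivariate data exclude part of this dependence. The no-self-censoring model removes the effect of each item on its own indicator (Sadinle and Reiter, 2017; Malinsky, Shpitser and Tchetgen Tchetgen, 2022); Xie, Xue and Wang (2026) consider a latent-variable version. The model of Li et al.\ (2023) keeps that effect, but removes the effects of all other items and imposes a completeness condition on the outcome distribution. Nabi, Bhattacharya and Shpitser (2020) proved that, when an item censors itself, the restrictions of a directed acyclic graph cannot by themselves guarantee identification of the full law. Earlier graphical analyses of categorical data include Fay (1986) and Ma, Geng and Hu (2003).

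We allow every indicator to depend on every variable. In the simplest version of our model, the indicators of $Y_1,\ldots,Y_d$ are independent given $(X,Y)$, and
\begin{equation}\label{simple}
\pr(D_j=0\mid x,y)=\frac{\exp\{g_j(x,y_{-j})+\gamma_jy_j\}}{1+\exp\{g_j(x,y_{-j})+\gamma_jy_j\}},\qquad j=1,\ldots,d.
\end{equation}
We call the dependence of $g_j$ on $y_k$ a cross effect. Each missing pattern yields a DRM of the kind found by Liu, Li and Qin, and the tilt for two missing items is the sum of the tilts for each alone.

This makes the cross effects a source of identification. Suppose that they are all increasing, and hold fixed the observed distributions of the cases with at most one missing item. Raising $\gamma_j$ moves the missing values of $Y_j$ upwards, where $Y_k$ is more often missing. It therefore raises the probability that both are missing. That probability is observed, so $\gamma_k$ must fall. Three parameters cannot move in pairwise opposite directions. We turn this argument into the following results.
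\begin{enumerate}
\item For any pattern of monotone cross effects, and any model for constant pairwise odds ratios of the indicators, we give a condition under which the full-data law is identified for \emph{every} nondegenerate distribution of $(X,Y)$. The functions $g_j$ are otherwise unspecified, and any known link may be used. For the logistic link the condition is also necessary (Theorem~\ref{t1}).
\item If the logits are linear, the signs need not be known. For each nondegenerate complete-case law with all exponential moments, almost every mechanism is identified under a counting condition. With independent indicators or a common unknown odds ratio, exactly four items are needed. With more items, a latent response trait or nonlinear self-censoring can be allowed (Theorem~\ref{t2}).
\item In bounded logistic models satisfying the condition of Theorem~\ref{t1}, with signed cross effects bounded away from zero, the tilting parameters and the mean can be estimated at the root-$n$ rate uniformly. With linear logits, the outcome distribution needs only a well-conditioned covariance matrix. With unspecified $g_j$, we assume smoothness (Theorem~\ref{t3}).
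\item With linear logits and an interior true parameter, a one-step update attains the semiparametric efficiency bound (Theorem~\ref{t4}).
\end{enumerate}
The price is a restriction on the association among the indicators, which the no-self-censoring model and the model of Li et al.\ leave free. Neither of those models contains ours or is contained in it.

Several of our tools are classical. Single-crossing comparisons are treated by Karlin (1968) and were used with a fully observed instrument by Wang, Shao and Kim (2014). Here $D_k$ resembles an instrument for $Y_j$, except that $Y_k$, on which one must condition, disappears whenever $D_k=0$. Our criterion is a sign-solvability condition in the sense of Brualdi and Shader (1995). The dimension count behind Theorem~\ref{t2} is in the spirit of Sontag (2002).

Section 2 describes the model and states the identification results. Section 3 treats estimation, and Section 4 discusses limitations. Regularity conditions and proofs are collected in the Appendices.

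\section{Model and its identifiability}

\subsection{Model set-up}

Let $W=(X^\T,Y^\T)^\T$ take values in a product of intervals in $\R^{p+d}$. The $p\ge0$ covariates are always observed. The variables may be discrete, continuous or mixed. Let $M=\{j:D_j=0\}$ be the set of missing items. For $S\subset\{1,\ldots,d\}$, let $w_{-S}$ be $w$ with the $y_j$, $j\in S$, removed. We observe $n$ independent copies of $O=(M,W_{-M})$.

We write the mechanism in odds-ratio form (Chen, 2007):
\begin{align}
\pr(M=S\mid w)&=\pr(M=\emptyset\mid w)\,\kappa_S\,o_S(w),\qquad o_S=\prod_{j\in S}o_j,\label{model}\\
o_j(w)&=\psi_j\{g_j(w_{-j})+\gamma_jy_j\}.\label{odds}
\end{align}
Here $\psi_j:\R\to(0,\infty)$ is known and strictly increasing; the logistic link corresponds to $\psi_j=\exp$. We set $\kappa_S=1$ for $|S|\le1$. For pairs, $\kappa_{\{j,k\}}=\exp(\lambda_{jk})$, where the vector of constants $\lambda=(\lambda_{jk})_{j<k}$ belongs to a known set $\Lambda$. For $|S|\ge3$, $\kappa_S$ may be any nonnegative function of $w_{-S}$. Thus $o_j$ is the odds that item $j$ is missing and $\lambda_{jk}$ is the log odds ratio of $D_j$ and $D_k$, both given $w$ and given that the remaining items are observed. Three choices of $\Lambda$ are of particular interest.
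\begin{description}
\item[(I)] $\Lambda=\{0\}$. This covers conditionally independent indicators, for which all $\kappa_S=1$.
\item[(II)] All the $\lambda_{jk}$ equal one unknown real number.
\item[(III)] $\lambda_{jk}=a_ja_k$ with unknown loadings $a_j$.
\end{description}
The last two describe a latent reluctance $U$ to respond. Suppose that the link is logistic, that the indicators are independent given $(W,U)$ with odds proportional to $o_j(W)e^{a_jU}$, and that $U$ is independent of $W$ among complete cases. Equal loadings then give (II), and a standard normal $U$ among complete cases gives (III); compare Tjur (1982) and Anderson and Vermunt (2000).

Let $\eta=\pr(M=\emptyset)$ and let $F$ be the distribution of $W$ among complete cases. By \eqref{model},
\begin{align}
\pr(M=S,\,W\in dw)&=\eta\,\kappa_S\,o_S(w)\,F(dw),\label{drm1}\\
\pr(M=S,\,W_{-S}\in dw_{-S})&=\eta\,\kappa_S\,\e_F(o_S\mid w_{-S})\,F(dw_{-S}).\label{drm2}
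\end{align}
For $d=1$ and a linear logit, \eqref{drm2} is the covariate DRM of Liu, Li and Qin (2019). Knowing the law of $O$ is equivalent to knowing $\eta$, $F$ and the functions $\kappa_S\e_F(o_S\mid w_{-S})$.

We call $F$ \emph{nondegenerate} if no $Y_j$ is almost surely a function of $W_{-j}$. This is equally a property of the law of $W$, which has the same null sets as $F$.

\subsection{Identifiability with monotone cross effects}

A \emph{sign pattern} is an array $s=(s_{jk})_{j\ne k}$ with entries in $\{+1,-1,0,*\}$. These values mean, respectively, that $g_j$ is strictly increasing, strictly decreasing, constant or unrestricted as a function of $y_k$. Nothing is assumed about the dependence of $g_j$ on $x$ or about the sign of $\gamma_j$.

A real array $B=(b_{jk})_{j\ne k}$ \emph{conforms} to $s$ if $\sgn(b_{jk})=s_{jk}$ whenever $s_{jk}\ne*$. For $\delta\in\R^d$, define
\[
\Gamma(B,\delta)=(\delta_jb_{kj}+\delta_kb_{jk})_{j<k}.
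\]
Our criterion involves only $s$ and $\Lambda$.
\begin{description}
\item[(C)] If $B$ conforms to $s$ and $\Gamma(B,\delta)=\lambda-\lambda'$ for some $\lambda,\lambda'\in\Lambda$, then $\delta=0$.
\end{description}

\begin{theorem}\label{t1}
Consider the model \eqref{model}--\eqref{odds} with given $s$ and $\Lambda$, and with $F$ nondegenerate but otherwise unrestricted.

(a) Suppose that (C) holds. For any known links $\psi_j$, two members of the model with the same law of $O$ have the same $\gamma$ and the same law of $(W,M)$.

(b) Suppose that (C) fails, that the links are logistic and that $W$ ranges over $\R^{p+d}$. Then there are two members, both with linear $g_j$ and $F=N(0,I)$, that have the same law of $O$ and different values of $\e(Y)$.
\end{theorem}

Part (a) requires no moment, rank or completeness condition. Together, the two parts show that the whole semiparametric logistic model is identifiable exactly when its submodel with linear logits and standard normal complete cases is identifiable.

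Condition (C) can often be read from a graph. Join $j$ and $k$ when $s_{jk}$ and $s_{kj}$ both belong to $\{+1,-1\}$, and call the edge \emph{concordant} if they are equal.

\begin{corollary}\label{c1}
(a) In case (I), suppose that $s$ has no entry $*$. Then (C) holds if and only if each connected component contains either a cycle with an odd number of concordant edges, or an item $j$ such that $s_{kj}\ne0=s_{jk}$ for some item $k$. In particular, if all cross effects are increasing, (C) holds if and only if $d\ge3$.

(b) In case (I), (C) holds if items $1,2,3$ form a triangle of concordant edges and each $j>3$ has $s_{kj}=\pm1$ for some $k<j$. All other cross effects may be unrestricted.

(c) In case (II), if $s_{jk}=s_{kj}=0$ for some pair, then (C) holds if and only if it holds in case (I).
\end{corollary}

As an illustration, take $p=0$, $d=3$, independent indicators, $F=N(0,I)$ and $\log o_j=\alpha_j+\sum_{k\ne j}b_{jk}y_k+\gamma_jy_j$. No item predicts another among complete cases, so neither an instrument nor nonlinearity is available. Nevertheless, $b_{jk}=\e(Y_k\mid M=\{j\})$, and for distinct $j,k,l$,
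\[
\log\frac{\pr(M=\{j,k\})\,\pr(M=\emptyset)}{\pr(M=\{j\})\,\pr(M=\{k\})}
=\gamma_jb_{kj}+\gamma_kb_{jk}+b_{jl}b_{kl}.
\]
These three linear equations for $\gamma$ have determinant $\pm(b_{12}b_{23}b_{31}+b_{21}b_{32}b_{13})$, which is nonzero for a concordant triangle.

Each kind of restriction in the model is needed. Condition (C) fails if $\Lambda$ is the whole space, if there are no cross effects, or if all cross effects are unrestricted. Nor can $\gamma_1y_1$ be replaced by an unspecified $h(y_1)$. In the illustration, the law of $O$ would then depend on $h$ only through finitely many integrals $\e_F\exp\{h(Y_1)+uY_1\}$.

\subsection{Identifiability with cross effects of unknown sign}

If the cross effects are linear, we can drop the sign pattern at the cost of a null set of mechanisms. We can also let each item censor itself nonlinearly. Replace \eqref{odds} by
\begin{equation}\label{lin}
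\log o_j(w)=\alpha_j+x^\T\beta_j+\sum_{k\ne j}b_{jk}y_k+\gamma_j^\T T_j(y_j),
\end{equation}
where $T_j$ is a known vector of $K$ functions, such as splines, and all coefficients are unrestricted.

For a nonempty set $A$ of items, let $e(A)=|A|(2d-|A|-1)/2$ be the number of pairs that meet $A$. Given the true $\lambda$, let $r(A)$ be the Hausdorff dimension of
\[
\Lambda_A=\{\lambda'\in\Lambda:\lambda'_{jk}=\lambda_{jk}\text{ whenever }j,k\notin A\}.
\]
For a linear space $\Lambda$, this is the usual dimension.

\begin{theorem}\label{t2}
Consider the model given by \eqref{model} and \eqref{lin}. Fix a nondegenerate $F$ under which $\{W,T_1(Y_1),\ldots,T_d(Y_d)\}$ has an everywhere finite moment generating function. Fix also the $(\alpha_j,\beta_j,\gamma_j)$, $\lambda\in\Lambda$ and bounded $\kappa_S$, so that each $B$ determines a law through \eqref{drm1}.

(a) Suppose that $e(A)>K|A|+r(A)$ for every nonempty $A$. For Lebesgue-almost every $B$, every member of the model with the same law of $O$ has the same law of $(W,M)$.

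(b) Suppose that $T_j(y)=y$, that $\Lambda$ is a linear space, and that $e(A)<|A|+r(A)$ for some $A$. If $F=N(0,I)$, then $\e(Y)$ is unidentified for every $B$.
\end{theorem}

\begin{corollary}\label{c2}
Let $T_j(y)=y$. In cases (I) and (II), the conclusion of Theorem~\ref{t2}(a) holds for all $F$ allowed there if and only if $d\ge4$. In case (III) with nonzero true loadings, it holds if $d\ge6$. For general $T_j$, it holds in case (I) if $d\ge2K+2$.
\end{corollary}

The exceptional set of $B$ may depend on $F$, but no $F$ allowed in the theorem is exceptional.

\section{Semiparametric inference}

\subsection{A minimum distance criterion}

We now take the links to be logistic, $W$ to be bounded and the $\kappa_S$ to be constants. Let $\theta$ collect the $g_j$, $\gamma_j$ and $\log\kappa_S$, and let $\Theta$ be the parameter set described in Appendix 1. Define
\[
\rho_S(O;\theta)=I(M=S)-I(M=\emptyset)\kappa_So_S(W),\qquad S\ne\emptyset.
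\]
The product $\rho_Sf(W_{-S})$ is always observable, and by \eqref{drm2} it has mean zero at the truth.

Fix an integer $\nu>(p+d-1)/2$, and let $\|f\|_\nu$ be the $L^2$-Sobolev norm of order $\nu$ on the range of $w_{-S}$. When $w_{-S}$ is empty, $f$ is a number and $\|f\|_\nu=|f|$. Writing $\pn$ for the sample average, put
\[
L_n(\theta)=\max_{S\ne\emptyset}\ \sup_{\|f\|_\nu\le1}\big|\pn\{\rho_S(O;\theta)f(W_{-S})\}\big|.
\]
The squared supremum equals $n^{-2}\sum_{i,i'}\rho_S(O_i;\theta)\rho_S(O_{i'};\theta)k_S(W_{i,-S},W_{i',-S})$, where $k_S$ is the reproducing kernel of the Sobolev space. No bandwidth is involved, and no conditional distribution is estimated. Criteria of this type go back to Bierens (1982) and Dom\'inguez and Lobato (2004).

\subsection{Estimation of the tilting parameters and the response mean}

Let $\hat\theta\in\Theta$ be any estimator with $L_n(\hat\theta)\le\inf_\Theta L_n+1/n$. Write $R(w;\theta)=\sum_S\kappa_So_S(w)$, the sum including the empty set, so that $R=1/\pr(M=\emptyset\mid w)$. We estimate $\mu=\e(Y_1)$ by
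\[
\hat\mu=\pn\{I(M=\emptyset)Y_1R(W;\hat\theta)\}.
\]

\begin{theorem}\label{t3}
Assume (C), Condition A1, and either Condition A2 (linear logits) or Condition A3 (smooth unspecified cross effects) of Appendix 1. There is a constant $C$, depending only on $p,d,\nu,s$ and on the constant $C_0$ and the linear space in those conditions, such that for all $n\ge1$ and $t>0$,
\[
\pr\big\{\|\hat\gamma-\gamma\|+|\hat\mu-\mu|>C(1+t)n^{-1/2}\big\}\le e^{-t^2}.
\]
Under A2, $\gamma$ may be replaced by the vector $\theta$ of all coefficients.
\end{theorem}

Under A2, the law of $W$ enters only through its bounded range and a lower bound on its covariance matrix. It need not be smooth or have a density. The theorem therefore gives confidence intervals of length $O(n^{-1/2})$ that are valid uniformly over this class. No such bound is possible with one item: if $Y$ is independent of $X$ among respondents, a change in $\gamma$ can be offset by a change in the intercept.

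The uniformity comes from the single-crossing argument. Two linear logits cross at a point determined by their coefficients alone. Hence the functions $f$ that distinguish two mechanisms can be chosen without reference to $F$.

\subsection{Semiparametric efficiency}

Assume A2, identify $\theta$ with its free coefficients, and put $\omega=(\theta^\T,\mu)^\T$. For $f=\{f_0,(f_S)_{S\ne\emptyset}\}$, with $f_0\in\R$, define
\[
m(O;\omega,f)=\sum_{S\ne\emptyset}\rho_S(O;\theta)f_S(W_{-S})+f_0\{I(M=\emptyset)Y_1R(W;\theta)-\mu\}.
\]
Estimating functions of this form were studied by Rotnitzky and Robins (1997). We choose $f$ by estimating a Riesz representer (Chernozhukov, Newey and Singh, 2022) and use sample splitting (Schick, 1986).

Divide the sample into halves. From the first half compute $\hat\omega=(\hat\theta^\T,\hat\mu)^\T$. For each coordinate $i$, let $\hat f^{(i)}$ minimize, to within $1/n$, the first-half average of
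\begin{equation}\label{riesz}
m(O;\hat\omega,f)^2+2\,\partial m(O;\hat\omega,f)/\partial\omega_i
\end{equation}
subject to $|f_0|\le\log n$ and $\|f_S\|_\nu\le\log n$. On the second half, take one Newton step from $\hat\omega$ for the equations $\pn m(O;\omega,\hat f^{(i)})=0$. Exchange the halves and let $\check\omega$ be the average of the two results.

\begin{theorem}\label{t4}
Assume (C), A1 and A2, and let the true $\theta$ be interior to $\Theta$. In the model that leaves the law of $W$ unrestricted on its range, the efficient information matrix $V$ for $\omega$ is nonsingular, and $n^{1/2}(\check\omega-\omega)\to N(0,V^{-1})$ in distribution. The estimator $\check\omega$ is semiparametrically efficient.
\end{theorem}

\subsection{Model checking}

The equations \eqref{drm2} hold for almost every $w_{-S}$, whereas the proof of Theorem~\ref{t1} uses only the total probability of each two-item pattern. The remaining equations can be used to check the model. Under the conditions of Theorem~\ref{t3}, its proof shows that $L_n(\hat\theta)\le C(1+t)n^{-1/2}$ with probability at least $1-e^{-t^2}$, so a larger value is evidence against the model. A good fit does not establish the choice of $\Lambda$, as Lemma~\ref{shift} below shows.

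\section{Discussion}

Our results move the requirements for identification from the outcome distribution to the response mechanism. What matters is that the items affect one another's nonresponse and that the remaining association among the indicators is restricted. If $\Lambda$ is too small, unexplained association will be attributed to self-censoring. Since (C) is unchanged when $\Lambda$ is translated, Theorem~\ref{t1} also supports a sensitivity analysis over fixed values of $\lambda$.

The method relies on complete cases, so it is suited to a moderate number of items. The constant in Theorem~\ref{t3} has not been optimized, $L_n$ is not convex, and we have not studied numerical performance. We have proved efficiency only for linear logits. We do not claim that the count in Theorem~\ref{t2}(a) is sharp for $K>1$, and we have not settled the general case of equality in that count.

\setcounter{equation}{0}
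\renewcommand{\theequation}{A.\arabic{equation}}

\section*{Appendix 1: Regularity conditions}

These conditions are used only in Section 3. The constant $C_0$ is fixed and known.
\begin{enumerate}
\item[(A1)] $W\in[-1,1]^{p+d}$ and $\psi_j=\exp$. The $\kappa_S$ are constants, and $(\log\kappa_S)_{|S|\ge2}$ lies in a known linear space whose projection on the pairs is $\Lambda$. Moreover, $|\gamma_j|\le C_0$ and $|\log\kappa_S|\le C_0$.
\item[(A2)] $g_j=\alpha_j+x^\T\beta_j+\sum_{k\ne j}b_{jk}y_k$, with coefficients bounded in absolute value by $C_0$. The array $B$ conforms to $s$, and $|b_{jk}|\ge1/C_0$ when $s_{jk}=\pm1$. The eigenvalues of the covariance matrix of $W$ are at least $1/C_0$.
\item[(A3)] $W$ has a density bounded below by $1/C_0$ on the cube. This density and the $g_j$ have continuous partial derivatives of orders $0,\ldots,\nu$ bounded by $C_0$. The $g_j$ follow the pattern $s$, and $s_{jk}\,\partial g_j/\partial y_k\ge1/C_0$ when $s_{jk}=\pm1$.
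\end{enumerate}
The set $\Theta$ consists of all mechanisms allowed by A1 and by whichever of A2 and A3 is assumed. Independent indicators correspond to the linear space $\{0\}$ in A1.

\section*{Appendix 2: Two lemmas for Theorems 1 and 2}

\begin{lemma}\label{cross}
Let $F$ be nondegenerate. Let $v$ be $F$-integrable, with $\e_F(v\mid W_{-j})=0$ and
\[
\sgn\{v(w)\}=\sgn\{\tau y_j+h(w_{-j})\}\qquad F\text{-almost everywhere},
\]
for a number $\tau$ and a function $h$.

(a) If $\tau=0$, then $v=0$ almost everywhere.

(b) Let $u(w)$ be strictly increasing, strictly decreasing or constant in $y_j$, and put $\sigma=1,-1$ or $0$ accordingly. If $\int uv\,dF$ exists in $[-\infty,\infty]$, its sign is $\sigma\,\sgn(\tau)$.
\end{lemma}

\begin{proof}
If $\tau=0$, then $v$ has constant sign given $W_{-j}$ and conditional mean zero. This proves (a), and also (b) for $\tau=0$.

Otherwise put $y_j^*=-h(w_{-j})/\tau$. For almost every $w_{-j}$, this point lies in the interval over which $y_j$ ranges, since otherwise $v$ would have a constant nonzero sign given $w_{-j}$. Let $f(w_{-j})$ be $u$ evaluated at $y_j=y_j^*$. The conditional integral of $vf$ given $w_{-j}$ is zero, so integrating first over $y_j$ gives
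\[
\int uv\,dF=\int v(u-f)\,dF.
\]
The integrand on the right vanishes where $y_j=y_j^*$ and has sign $\sigma\,\sgn(\tau)$ elsewhere. By nondegeneracy, $F(Y_j\ne y_j^*)>0$.
\end{proof}

In the next lemma, $\Omega_{jk}$ denotes the entry of $\Omega$ corresponding to $(y_j,y_k)$.

\begin{lemma}\label{shift}
Let $(W,M)$ follow \eqref{model} and \eqref{lin}, with $T_j(y)=y$, bounded $\kappa_S$ and $F=N(0,\Omega^{-1})$. Replace each $Y_j$ by $Y_j+\delta_j(1-D_j)$. This leaves $O$ unchanged and adds $\delta_j\pr(D_j=0)$ to $\e(Y_j)$. The new law again has the form \eqref{model} and \eqref{lin}, with
\[
\kappa_S'=\kappa_S\exp\Big(-\sum_{\{j,k\}\subset S}\chi_{jk}\Big),\qquad
\chi_{jk}=\delta_jb_{kj}+\delta_kb_{jk}+\delta_j\delta_k\Omega_{jk}.
\]
If $\Omega=I$, the array $B$ is unchanged.
\end{lemma}

\begin{proof}
Only the form of the new law needs proof. Let $\phi$ be the density of $F$, let $\mathbf e_j$ be the unit vector for $y_j$, and put $\delta_S=\sum_{j\in S}\delta_j\mathbf e_j$. By \eqref{drm1}, the new density on $\{M=S\}$ is $\eta\kappa_S\,o_S(w-\delta_S)\phi(w-\delta_S)$. Define
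\[
\log o_j'(w)=\log o_j(w)+\delta_j\mathbf e_j^\T\Omega w-\delta_j\gamma_j-\delta_j^2\Omega_{jj}/2.
\]
Since $\log\{\phi(w-\delta_S)/\phi(w)\}=\delta_S^\T\Omega w-\delta_S^\T\Omega\delta_S/2$, the new density equals $\eta\kappa_S'o_S'(w)\phi(w)$. When $\Omega=I$, only the intercept and the coefficient of $y_j$ in $\log o_j$ change.
\end{proof}

\section*{Appendix 3: Proofs of Theorem 1 and Corollary 1}

\subsection*{Proof of Theorem 1}

For Part (a), take two members with the same law of $O$, and mark the second by primes. They share $\eta$ and $F$. Put $\Delta=\gamma'-\gamma$ and $v_j=o_j'-o_j$. By \eqref{drm2} with $S=\{j\}$, the function $v_j$ is integrable and $\e_F(v_j\mid W_{-j})=0$. Because $\psi_j$ is strictly increasing, $v_j$ has the sign of $\Delta_jy_j+g_j'-g_j$. Thus Lemma~\ref{cross} applies with $\tau=\Delta_j$.

Fix $j<k$. We use the identity
\begin{equation}\label{split}
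o_j'o_k'-o_jo_k=v_jo_k+v_ko_j'.
\end{equation}
Both $o_jo_k$ and $o_j'o_k'$ are integrable by \eqref{drm1}. Hence the integrals
\[
I_1=\int v_jo_k\,dF,\qquad I_2=\int v_ko_j'\,dF
\]
exist. They are both finite if $o_j'o_k$ is integrable, and otherwise $I_1=\infty$ and $I_2=-\infty$. By Lemma~\ref{cross}, $I_1=0$ if $\Delta_j=0$, and $\sgn(I_1)=s_{kj}\sgn(\Delta_j)$ if $s_{kj}\ne*$. The same statements hold for $I_2$ with $\Delta_k$ and $s_{jk}$.

We claim that there are real numbers $i_1,i_2$, with the signs of $I_1,I_2$, such that
\[
i_1+i_2=\lambda_{jk}-\lambda_{jk}'.
\]
In the infinite case the two signs are opposite, so any sum can be achieved. In the finite case, \eqref{drm1} and \eqref{split} give
\[
I_1+I_2=\eta^{-1}\pr(M=\{j,k\})\,(e^{-\lambda_{jk}'}-e^{-\lambda_{jk}}).
\]
This has the sign of $\lambda_{jk}-\lambda_{jk}'$, so we may multiply $I_1$ and $I_2$ by a common positive number.

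Set $b_{kj}=i_1/\Delta_j$ if $\Delta_j\ne0$, and otherwise give $b_{kj}$ any value permitted by $s_{kj}$. Define $b_{jk}$ in the same way from $i_2$ and $\Delta_k$. Doing this for every pair produces an array $B$ that conforms to $s$ and satisfies $\Gamma(B,\Delta)=\lambda-\lambda'$. By (C), $\Delta=0$. Lemma~\ref{cross}(a) now gives $o_j'=o_j$ almost everywhere. Equation \eqref{drm2} gives $\kappa_S'=\kappa_S$ almost everywhere; both must vanish wherever $\e_F(o_S\mid w_{-S})=\infty$. By \eqref{drm1}, the laws of $(W,M)$ agree.

For Part (b), choose a conforming $B$, a vector $\delta\ne0$ and $\lambda,\lambda'\in\Lambda$ with $\Gamma(B,\delta)=\lambda-\lambda'$. Take $F=N(0,I)$, $\log o_j=\sum_{k\ne j}b_{jk}y_k$ and $\log\kappa_S=\sum_{\{j,k\}\subset S}\lambda_{jk}$, and let $\eta$ normalize \eqref{drm1}. Lemma~\ref{shift} gives a second member with the same $B$, log odds ratios $\lambda'$, the same law of $O$ and a different mean. When $\Lambda=\{0\}$, both members have conditionally independent indicators. \qed

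\subsection*{Proof of Corollary 1}

In Part (a), different pairs involve different entries of $B$. Hence a conforming $B$ with $\Gamma(B,\delta)=0$ exists if and only if the following two requirements are met: $\delta_j=0$ whenever $s_{kj}\ne0=s_{jk}$, and
\[
\sgn(\delta_k)=-s_{jk}s_{kj}\,\sgn(\delta_j)\qquad\text{on every edge}.
\]
On a connected component, $\delta$ therefore vanishes everywhere or nowhere. If it vanishes nowhere, its sign changes exactly across the concordant edges. Assigning signs along a spanning tree shows that this is possible if and only if every cycle has an even number of concordant edges, as in Harary (1953). This proves (a).

In Part (b), the triangle forces $\delta_1=\delta_2=\delta_3=0$. If $\delta_k=0$ and $b_{kj}\ne0$, the equation for the pair $\{j,k\}$ gives $\delta_j=0$, so the result follows by induction. In Part (c), one coordinate of $\Gamma(B,\delta)$ is zero. Its coordinates are therefore all equal only if they all vanish. \qed

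\section*{Appendix 4: Proofs of Theorem 2 and Corollary 2}

\subsection*{Proof of Theorem 2}

For Part (a), call $B$ exceptional if another member, marked by primes, has the same law of $O$ but a different law of $(W,M)$. Put $\ell_j=\log(o_j'/o_j)$, and let $A$ be the set of $j$ for which $\ell_j$ is not zero almost everywhere. As in Appendix 3, $A$ is nonempty. Equation \eqref{drm2} for pairs outside $A$ gives $\lambda'\in\Lambda_A$. It suffices to show that the exceptional arrays with a given $A$ form a null set.

\medskip\noindent{\it (1) The one-item patterns.}
Write $\ell_j=\Delta_j^\T T_j(y_j)+h_j(w_{-j})$, where $h_j$ is affine. Equation \eqref{drm2} with $S=\{j\}$ gives
\begin{equation}\label{one}
\e_F\big\{e^{\gamma_j^\T T_j}(e^{\ell_j}-1)\mid W_{-j}\big\}=0.
\end{equation}
With $c_j(w_{-j},\xi)=\log\e_F(e^{\xi^\T T_j}\mid w_{-j})$, this says that
\[
h_j=c_j(\cdot,\gamma_j)-c_j(\cdot,\gamma_j+\Delta_j).
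\]
Jensen's inequality and the moment assumption give $c_j(\cdot,\xi)\in L^2(F)$. We may therefore take the coefficients of $h_j$ to be the least squares coefficients of the right side on $(1,w_{-j})$, computed with a fixed generalized inverse.

The function $c_j$ is convex in $\xi$. Splitting each regressor into its positive and negative parts shows that these coefficients are differences of finite convex functions of $\Delta_j$. They are thus locally Lipschitz in $\Delta_j$, and they do not depend on $B$.

Let $z$ consist of $\lambda'$ and the coefficients of all the $\ell_j$, taken to be zero for $j\notin A$. We have shown that $z$ lies in a fixed locally Lipschitz image of $\R^{K|A|}\times\Lambda_A$.

\medskip\noindent{\it (2) The two-item patterns.}
For a pair $\{j,k\}$ meeting $A$ and a rational vector $t$, define
\[
G_{jk,t}(u_1,u_2;z)=\int e^{\gamma_j^\T T_j+\gamma_k^\T T_k+u_1y_j+u_2y_k+t^\T w_{-\{j,k\}}}
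\big(e^{\lambda_{jk}'+\ell_j+\ell_k}-e^{\lambda_{jk}}\big)\,dF.
\]
This is real analytic in $(u_1,u_2,z)$ on the whole Euclidean space. By \eqref{drm2}, $G_{jk,t}(b_{kj},b_{jk};z)=0$ for every $t$. We claim that $G_{jk,t}(\cdot,\cdot\,;z)$ is not identically zero for at least one $t$.

Suppose otherwise. Continuity in $t$ and uniqueness of Laplace transforms give
\begin{equation}\label{cancel}
\ell_j+\ell_k=\lambda_{jk}-\lambda_{jk}'\qquad\text{almost everywhere}.
\end{equation}
Let $-\tau_j$ be the coefficient of $y_j$ in $h_k$, and let $-\tau_k$ be that of $y_k$ in $h_j$. By \eqref{cancel}, $\ell_j$ is almost everywhere $\tau_jy_j$ plus a function of $w_{-j}$, and similarly for $\ell_k$. By \eqref{one} and Lemma~\ref{cross}(a), $(\tau_j,\tau_k)\ne0$, because the pair meets $A$.

Put $\tilde o_j=\exp(\gamma_j^\T T_j+u_2y_k)$ and $\tilde o_k=\exp(\gamma_k^\T T_k+u_1y_j)$. Equations \eqref{split} and \eqref{cancel} give
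\[
(e^{\lambda_{jk}-\lambda_{jk}'}-1)\int\tilde o_j\tilde o_k\,dF
=\int\{\tilde o_j(e^{\ell_j}-1)\}\,\tilde o_k\,dF+\int\{\tilde o_k(e^{\ell_k}-1)\}\,\tilde o_je^{\ell_j}\,dF.
\]
By \eqref{one} and Lemma~\ref{cross}(b), the two terms on the right have the signs of $\tau_ju_1$ and $\tau_k(u_2-\tau_k)$. Their sum is positive at $(u_1,u_2)=(\tau_j,2\tau_k)$ and negative at $(-\tau_j,0)$. The sign of the left side does not depend on $(u_1,u_2)$. This contradiction proves the claim.

\medskip\noindent{\it (3) Counting dimensions.}
A nonzero analytic function vanishes to finite order at each point. Hence, for each pair meeting $A$, there is a partial derivative $H_{jk}$ in $(u_1,u_2)$ of some $G_{jk,t}$, possibly of order zero, with the following property: at $(b_{kj},b_{jk};z)$, the function $H_{jk}$ vanishes but its derivative in $u_1$ or in $u_2$ does not. There are countably many ways to choose these functions and variables.

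Fix one choice. Different pairs involve different entries of $B$. By the implicit function theorem, the set of $(B,z)$ with the stated properties is covered by countably many graphs, on each of which $e(A)$ entries of $B$ are smooth functions of $z$ and the remaining entries. By step (1), the exceptional arrays are covered by countably many locally Lipschitz images of subsets of
\[
\R^{d(d-1)-e(A)}\times\R^{K|A|}\times\Lambda_A.
\]
This set has Hausdorff dimension $d(d-1)-e(A)+K|A|+r(A)<d(d-1)$. Locally Lipschitz maps do not increase Hausdorff dimension, so the exceptional arrays form a null set. This proves (a).

For Part (b), let $\delta$ be supported on $A$ and let $\zeta$ range over the linear space $\Lambda_A-\lambda$. The equation $\Gamma(B,\delta)=\zeta$ consists of $e(A)$ homogeneous linear equations in $|A|+r(A)$ unknowns. It has a nonzero solution, and any such solution has $\delta\ne0$. Now apply Lemma~\ref{shift} with $\Omega=I$. \qed

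\subsection*{Proof of Corollary 2}

We always have $e(A)\ge|A|(d-1)/2$. In case (I), $r(A)=0$, so $d\ge2K+2$ suffices. In case (II), $r(A)=0$ if $|A|\le d-2$. Otherwise $r(A)=1$ and $e(A)=d(d-1)/2$, which exceeds $d+1$ for $d\ge4$.

In case (III), suppose first that $|A|\le d-3$. The products of the nonzero loadings outside $A$ determine those loadings up to a common sign. Thus $r(A)\le|A|$, while $e(A)>2|A|$ for $d\ge6$. If $|A|\ge d-2$, then $r(A)\le d$ and $e(A)\ge d(d-1)/2-1>2d$ for $d\ge6$.

It remains to show failure for $d\le3$ in cases (I) and (II). Theorem~\ref{t2}(b) covers $d\le2$. For $d=3$, take a positive definite $\Omega$ with $\Omega_{12}=\Omega_{13}=\Omega_{23}\ne0$. With $u_j=1/\delta_j$, the equations $\chi_{jk}=0$ in Lemma~\ref{shift} become
\[
b_{jk}u_j+b_{kj}u_k=-\Omega_{jk},\qquad j<k.
\]
When all $b_{jk}=1$, this system has a unique solution and its coordinates are nonzero. By Cramer's rule, the same holds for almost every $B$. Lemma~\ref{shift} then shows that the mean is unidentified. \qed

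\section*{Appendix 5: Proof of Theorem 3}

Here $c$ and $C$ are positive constants with the dependence stated in the theorem, and they may change from line to line. The notation $O(\eps)$ means a quantity bounded in absolute value by $C\eps$. All the $o_j$, all the $\kappa_S$ and $\eta$ lie in $[c,C]$, as does the density of $F$ with respect to the law of $W$. Let $\theta$ be the truth. For $\theta'\in\Theta$, put
\[
\eps(\theta')=\max_{S\ne\emptyset}\ \sup_{\|f\|_\nu\le1}\big|\e\{\rho_S(O;\theta')f(W_{-S})\}\big|.
\]

\begin{lemma}\label{stable}
Under the conditions of Theorem~\ref{t3}, every $\theta'\in\Theta$ satisfies
\[
\|\gamma'-\gamma\|+\big|\e\{I(M=\emptyset)Y_1R(W;\theta')\}-\mu\big|\le C\eps(\theta').
\]
Under A2, also $\|\theta'-\theta\|\le C\eps(\theta')$.
\end{lemma}

\begin{proof}
Write $\eps=\eps(\theta')$, $v_j=o_j'-o_j$ and $\ell_j=\log(o_j'/o_j)=\Delta_jy_j+h_j(w_{-j})$. By \eqref{drm2},
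\begin{equation}\label{weak}
\Big|\int f(w_{-S})(\kappa_S'o_S'-\kappa_So_S)\,dF\Big|\le C\eps\|f\|_\nu .
\end{equation}
We first prove a quantitative form of Lemma~\ref{cross}. For $k\ne j$ and $u=o_k$ or $o_k'$,
\begin{equation}\label{quant}
\int v_ju\,dF=\Delta_jb+O(\eps)
\end{equation}
for a number $b$ such that $|b|\le C$, with $b=0$ if $s_{kj}=0$ and $s_{kj}b\ge c$ if $s_{kj}=\pm1$.

\medskip\noindent{\it (1) Proof of \eqref{quant} under A2.}
Let $\|\ell_j\|$ be the Euclidean norm of the coefficients of $\ell_j$. The Gram matrix of $(1,W)$ under $F$ has eigenvalues at least $c$. Also $v_j=a(w)\ell_j$ with $a(w)\in[c,C]$. Applying \eqref{weak} with $f=h_j$ gives
\[
c\|\ell_j\|^2\le\int v_j\ell_j\,dF=\Delta_j\int v_jy_j\,dF+\int v_jh_j\,dF\le C\|\ell_j\|(|\Delta_j|+\eps).
\]
Therefore
\begin{equation}\label{coef}
\|\ell_j\|\le C(|\Delta_j|+\eps).
\end{equation}
If $|\Delta_j|\le\eps$, then $v_j=O(\eps)$, and \eqref{quant} holds with $b$ equal to the true $b_{kj}$.

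If $|\Delta_j|>\eps$, then \eqref{coef} shows that the crossing point $y_j^*=-h_j/\Delta_j$ is an affine function of $w_{-j}$ with coefficients bounded by $C$. Let $f$ be $u$ evaluated at $y_j=y_j^*$. It is the exponential of an affine function with bounded coefficients, so $\|f\|_\nu\le C$ and $\int v_jf\,dF=O(\eps)$. Let $b^u$ be the coefficient of $y_j$ in $\log u$. By the mean value theorem, $u-f=\tilde a(w)b^u(y_j-y_j^*)$ with $\tilde a(w)\in[c,C]$. Hence
\[
\int v_j(u-f)\,dF=\Delta_jb^u\int a\tilde a\,(y_j-y_j^*)^2\,dF.
\]
The last integral lies in $[c,C]$ by the bound on the Gram matrix. This proves \eqref{quant}.

\medskip\noindent{\it (2) Proof of \eqref{quant} under A3.}
The density $q$ of $F$ is bounded below and has bounded derivatives up to order $\nu$. Let $u$ be any function with derivatives up to order $\nu$ bounded by $C$, and put
\[
f(w_{-j})=\int u\,o_j\,q\,dy_j\Big/\int o_j\,q\,dy_j .
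\]
Then $\|f\|_\nu\le C$, so $\int v_jf\,dF=O(\eps)$. Let $Z$ and $Z'$ be independent given $w_{-j}$, each with density proportional to $o_jq$ as a function of $y_j$. The usual expression for a covariance in terms of two independent copies gives
\[
\e_F\{v_j(u-f)\mid w_{-j}\}
=\tfrac12\e_F(o_j\mid w_{-j})\,\e\big[\{e^{\ell_j(Z)}-e^{\ell_j(Z')}\}\{u(Z)-u(Z')\}\mid w_{-j}\big],
\]
where the argument $w_{-j}$ is suppressed. The first difference is $\Delta_j(Z-Z')$ times a number in $[c,C]$. The second is $Z-Z'$ times a value of $\partial u/\partial y_j$. Moreover, $\e\{(Z-Z')^2\mid w_{-j}\}\in[c,C]$. Thus \eqref{quant} holds with $|b|\le C$ for every such $u$. For $u=o_k$ or $o_k'$, A3 gives the additional statements about $b$.

\medskip\noindent{\it (3) The tilting parameters.}
Apply \eqref{weak} with $S=\{j,k\}$ and $f=1$. Together with \eqref{split}, it yields
\begin{align*}
\int v_jo_k\,dF+\int v_ko_j'\,dF
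&=(e^{\lambda_{jk}-\lambda_{jk}'}-1)\int o_jo_k\,dF+O(\eps)\\
&=a_{jk}(\lambda_{jk}-\lambda_{jk}')+O(\eps),
\end{align*}
with $a_{jk}\in[c,C]$. Insert \eqref{quant} and divide by $a_{jk}$. We obtain
\[
\Gamma(\tilde B,\Delta)=\lambda-\lambda'+O(\eps),
\]
where $\tilde B$ belongs to a fixed compact set of arrays conforming to $s$. Since $\Lambda$ is a linear space, (C) implies that the distance from $\Gamma(B,\delta)$ to $\Lambda$ is positive for $B$ in this set and $\|\delta\|=1$. By compactness and homogeneity, the distance is at least $c\|\delta\|$ for all $\delta$. Hence $\|\Delta\|\le C\eps$.

\medskip\noindent{\it (4) The remaining parameters and the mean.}
Let $u$ be $1$ or $y_1$, multiplied by at most $d$ of the functions $o_k$ and $o_k'$. Then $\int v_ju\,dF=O(\eps)$, by \eqref{coef} under A2 and by step (2) under A3. Replacing the factors of $o_S$ one at a time gives
\[
\int(o_S'-o_S)\,dF=O(\eps),\qquad\int y_1(o_S'-o_S)\,dF=O(\eps).
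\]
The first equation and \eqref{weak} give $\kappa_S'-\kappa_S=O(\eps)$. Summing over $S$, we conclude that $\eta\int y_1\{R(w;\theta')-R(w;\theta)\}\,dF=O(\eps)$, which is the bound for the mean. Under A2, \eqref{coef} bounds the remaining coefficients.
\end{proof}

We now prove the theorem. Let $Z_n$ be the supremum of $|\pn G-\e G|$ over the functions
\[
G=\rho_S(O;\theta')f(W_{-S})\quad\text{and}\quad G=I(M=\emptyset)Y_1R(W;\theta'),
\]
with $\theta'\in\Theta$, $S\ne\emptyset$ and $\|f\|_\nu\le1$. These functions are uniformly bounded. They are Lipschitz, in the supremum norm, in $f$, the $g_j'$ and finitely many bounded real parameters.

Each $f$ and each $g_j'$ lies in a Sobolev ball of order $\nu$ in at most $p+d-1$ variables. Such a ball has supremum-norm entropy at most $Cx^{-(p+d-1)/\nu}$ at radius $x\le1$ (Birman and Solomjak, 1967). The exponent is less than two, so the class has a finite bracketing integral. Theorem 2.14.2 of van der Vaart and Wellner (1996) bounds $n^{1/2}\e Z_n$ by a multiple of that integral. The bounded differences inequality then gives
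\[
\pr\{Z_n>C(1+t)n^{-1/2}\}\le e^{-t^2}.
\]
Since $\eps(\theta)=0$, we have $L_n(\hat\theta)\le Z_n+1/n$ and hence $\eps(\hat\theta)\le2Z_n+1/n$. Lemma~\ref{stable} gives $\|\hat\gamma-\gamma\|+|\hat\mu-\mu|\le C(Z_n+1/n)$, and the same bound for $\|\hat\theta-\theta\|$ under A2. \qed

\section*{Appendix 6: Proof of Theorem 4}

\subsection*{The efficiency bound}

Let $\omega$ be the truth and write $m_f=m(O;\omega,f)$. Let $f$ range over the Hilbert space with squared norm $\|f\|^2=f_0^2+\sum_S\int f_S^2\,dF$. We have
\[
\e(m_f\mid W)=f_0(Y_1-\mu),\qquad m_f=f_S-f_0\mu\quad\text{on }\{M=S\},\ S\ne\emptyset.
\]
The odds are bounded above and below, and $Y_1$ has positive variance. Hence $\|f\|$ is equivalent to $(\e m_f^2)^{1/2}$.

Conversely, every square-integrable $\varphi(O)$ with $\e(\varphi\mid W)=f_0(Y_1-\mu)$ is of the form $m_f$. To see this, choose the $f_S$ so that $\varphi=m_f$ when $M\ne\emptyset$. The difference has conditional mean zero given $W$, so it also vanishes when $M=\emptyset$.

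The linear map $J(f)=-\e\{\nabla_\omega m(O;\omega,f)\}$ is bounded. By the Riesz theorem, there are $f^{(i)}$ such that the vector $m^*=(m_{f^{(i)}})_i$ satisfies
\begin{equation}\label{rep}
J(f)=\e(m_fm^*)\qquad\text{for all }f.
\end{equation}
Put $V=\e(m^*m^{*\T})$.

Suppose that $a^\T Va=0$, where $a=(a_\theta^\T,a_\mu)^\T$. Then $a^\T J(f)=0$ for all $f$. Taking $f_0=0$ and using a second-order expansion gives $\eps(\theta+ta_\theta)=O(t^2)$ as $t\to0$. Lemma~\ref{stable} forces $a_\theta=0$. Taking $f_0=1$ then gives $a_\mu=0$. Thus $V$ is nonsingular.

Consider the submodels that multiply the law of $W$ by $1+t\,h(W)$, with $h$ bounded and of mean zero, and replace $\theta$ by $\theta+ta_\theta$. Let $\dot l$ be the observed-data score. The derivative $\dot\omega$ of $\omega$ consists of $a_\theta$ and $\e(hY_1)$, and it can take any value. Differentiating the identity that $m$ has mean zero along the submodel gives
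\[
\e(m_f\dot l)=J(f)^\T\dot\omega.
\]
A gradient of $\omega_i$ is a mean-zero, square-integrable $\varphi$ with $\e(\varphi\dot l)=\dot\omega_i$ for all these submodels. Taking $a_\theta=0$ shows that $\e(\varphi\mid W)$ is $0$ for a coordinate of $\theta$ and is $Y_1-\mu$ for $\mu$. The gradients of $\omega_i$ are therefore exactly the $m_f$ for which $J(f)$ is the $i$th unit vector. By \eqref{rep}, the one with least variance is the $i$th coordinate of $V^{-1}m^*$. Hence $V^{-1}m^*$ is the efficient influence function and $V^{-1}$ is the efficiency bound (van der Vaart, 1998, Section 25.3).

\subsection*{Attainment of the bound}

By \eqref{rep}, the expectation of \eqref{riesz}, with $\omega$ in place of $\hat\omega$, is
\[
\e(m_f-m_{f^{(i)}})^2-\e m_{f^{(i)}}^2 .
\]
Theorem~\ref{t3} and the entropy bound of Appendix 5 show that the sample criterion differs from this by $O_p\{n^{-1/2}(\log n)^2\}$, uniformly over the constraint set. The constraint sets increase with $n$. Their union contains the polynomials and is therefore dense. It follows that $\|\hat f^{(i)}-f^{(i)}\|\to0$ in probability.

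Now let $\pn$ average over the second half, and let $\hat m(\omega')$ be the vector with coordinates $m(O;\omega',\hat f^{(i)})$. Put $\hat V=-\pn\,\partial\hat m(\hat\omega)/\partial\omega^\T$. The first and second derivatives of $m$ in $\omega$ are bounded by $C\{|f_0|+I(M=\emptyset)\sum_S|f_S|\}$. Conditioning on the first half and using Chebyshev's inequality and \eqref{rep}, we obtain $\hat V\to V$ in probability. Since $\hat\omega-\omega=O_p(n^{-1/2})$, a Taylor expansion shows that the Newton step satisfies
\[
\hat\omega+\hat V^{-1}\pn\hat m(\hat\omega)-\omega=\hat V^{-1}\pn\hat m(\omega)+O_p(n^{-1}).
\]
Given the first half, $\hat m(\omega)-m^*$ has mean zero and variance $o_p(1)$. The right side is therefore $V^{-1}\pn m^*+o_p(n^{-1/2})$. Averaging over the two halves gives
\[
\check\omega-\omega=n^{-1}\sum_{i=1}^nV^{-1}m^*(O_i)+o_p(n^{-1/2}).
\]
Thus $\check\omega$ is asymptotically linear with the efficient influence function. \qed

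\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Anderson, C. J. and Vermunt, J. K. (2000). Log-multiplicative association models as latent variable models for nominal and/or ordinal data. \emph{Sociological Methodology} 30, 81--121.

Beppu, K. and Morikawa, K. (2023). Verifiable identification condition for nonignorable nonresponse data with categorical instrumental variables. arXiv:2304.02270.

Bierens, H. J. (1982). Consistent model specification tests. \emph{J. Econometrics} 20, 105--134.

Birman, M. S. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Math. USSR-Sbornik} 2, 295--317.

Brualdi, R. A. and Shader, B. L. (1995). \emph{Matrices of Sign-Solvable Linear Systems}. Cambridge University Press.

B\"ucker, M. (2026). The price of a weak shadow variable: inference under nonignorable missingness as relevance vanishes. arXiv:2610.14695.

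Chen, H. Y. (2007). A semiparametric odds ratio model for measuring association. \emph{Biometrics} 63, 413--421.

Chernozhukov, V., Newey, W. K. and Singh, R. (2022). Automatic debiased machine learning of causal and structural effects. \emph{Econometrica} 90, 967--1027.

Dom\'inguez, M. A. and Lobato, I. N. (2004). Consistent estimation of models defined by conditional moment restrictions. \emph{Econometrica} 72, 1601--1615.

Fay, R. E. (1986). Causal models for patterns of nonresponse. \emph{J. Amer. Statist. Assoc.} 81, 354--365.

Harary, F. (1953). On the notion of balance of a signed graph. \emph{Michigan Math. J.} 2, 143--146.

Ibrahim, J. G., Lipsitz, S. R. and Chen, M.-H. (1999). Missing covariates in generalized linear models when the missing data mechanism is non-ignorable. \emph{J. R. Statist. Soc. B} 61, 173--190.

Ipsen, N. B., Mattei, P.-A. and Frellsen, J. (2021). not-MIWAE: deep generative modelling with missing not at random data. \emph{International Conference on Learning Representations}.

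Karlin, S. (1968). \emph{Total Positivity}. Stanford University Press.

Kim, J. K. and Yu, C. L. (2011). A semiparametric estimation of mean functionals with nonignorable missing data. \emph{J. Amer. Statist. Assoc.} 106, 157--165.

Lee, D., Morikawa, K. and Kim, J. K. (2026). A semiparametric model approach to data integration under missing not at random. arXiv:2610.41937.

Li, Y., Miao, W., Shpitser, I. and Tchetgen Tchetgen, E. J. (2023). A self-censoring model for multivariate nonignorable nonmonotone missing data. \emph{Biometrics} 79, 3203--3214.

Liu, Y., Li, P. and Qin, J. (2019). Full-semiparametric-likelihood-based inference for non-ignorable missing data. arXiv preprint, August 2019.

Ma, W.-Q., Geng, Z. and Hu, Y.-H. (2003). Identification of graphical models for nonignorable nonresponse of binary outcomes in longitudinal studies. \emph{J. Multivariate Anal.} 87, 24--45.

Malinsky, D., Shpitser, I. and Tchetgen Tchetgen, E. J. (2022). Semiparametric inference for nonmonotone missing-not-at-random data: the no self-censoring model. \emph{J. Amer. Statist. Assoc.} 117, 1415--1423.

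Miao, W., Ding, P. and Geng, Z. (2016). Identifiability of normal and normal mixture models with nonignorable missing data. \emph{J. Amer. Statist. Assoc.} 111, 1673--1683.

Morikawa, K. and Kim, J. K. (2021). Semiparametric optimal estimation with nonignorable nonresponse data. \emph{Ann. Statist.} 49, 2991--3014.

Nabi, R., Bhattacharya, R. and Shpitser, I. (2020). Full law identification in graphical models of missing data: completeness results. \emph{International Conference on Machine Learning}, PMLR 119.

Rotnitzky, A. and Robins, J. M. (1997). Analysis of semi-parametric regression models with non-ignorable non-response. \emph{Statist. Med.} 16, 81--102.

Sadinle, M. and Reiter, J. P. (2017). Itemwise conditionally independent nonresponse modelling for incomplete multivariate data. \emph{Biometrika} 104, 207--220.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. \emph{Ann. Statist.} 14, 1139--1151.

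Shao, J. and Wang, L. (2016). Semiparametric inverse propensity weighting for nonignorable missing data. \emph{Biometrika} 103, 175--187.

Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.} 12, 553--583.

Tjur, T. (1982). A connection between Rasch's item analysis model and a multiplicative Poisson model. \emph{Scand. J. Statist.} 9, 23--30.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Wang, S., Shao, J. and Kim, J. K. (2014). An instrumental variable approach for identification and estimation with nonignorable nonresponse. \emph{Statist. Sinica} 24, 1097--1116.

Xie, H., Xue, F. and Wang, X. (2026). Identifiable deep latent variable models for MNAR data. arXiv:2603.24771.
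\endgroup

\end{document}
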